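# MULTI-OBJECTIVE ASSIGNMENT WITH UNIFORM RANDOM COSTS: AN ITERATED LOGARITHM LAW FOR THE EFFICIENCY RANGES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine the objective efficiency ranges of the $n\times n$ Multi-Objective Assignment Problem with a fixed number $k\ge3$ of objectives and independent costs uniform on $[0,1]$. As $n\to\infty$, the largest value of each objective over the efficient set is
$$\frac n2+\sqrt{\frac{(k-2)\,n\ln\ln n}{6}}+o(\sqrt n)\qquad\text{in probability.}$$
The same holds, after division by $M$, for integer costs uniform on $\{1,\dots,M\}$, provided that $M\ge n^3$ and $M$ is polynomially bounded in $n$. In these models the payoff table underestimates every range with probability tending to one, and the second term is the leading order of its error. We also give a procedure that solves at most $(\ln n)^{k-2}$ single objective assignment problems and, with probability tending to one, returns an efficient solution within $o(\sqrt n)$ of the top of the range.

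**Keywords:** Multiple objective programming, Assignment problem, Nadir point, Probabilistic analysis

## 1. Introduction

The efficiency range of an objective is the interval spanned by its values on the efficient set. These ranges are used to normalize objectives, to inform decision makers and to confine the search for efficient solutions. The lower end of a range comes from one single objective problem. The upper end, called the nadir value, is much harder to obtain once there are three or more objectives.

Özlen and Azizoğlu (2009) base their recursive method for multi-objective integer programming on these ranges. They compare it with a search over the wider feasibility ranges, remark that the difference between the two kinds of range grows with the problem size, and illustrate the method on an assignment problem with independent uniform costs. This suggests a question: how wide are the efficiency ranges of such an instance when it is large?

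Work on nadir values has been mainly algorithmic. Isermann and Steuer (1988) report experiments in which the payoff table, formed from the individual optima, misses the true values. Ehrgott and Tenfelde-Podehl (2003) show that nadir values can be recovered from the problems with one objective fewer. Köksalan and Lokman (2015), Kirlik and Sayın (2015) and Zheng and Wang (2025) develop exact methods for discrete problems.

Probabilistic studies have addressed other features of the efficient set. Frieze et al. (2021) estimate the optimum of random combinatorial problems under budget constraints. Röglin and Teng (2009) and Moitra and O'Donnell (2012) prove that the expected number of efficient solutions is polynomial. Together with a union bound, this places the nadir value of our problem within $O(\sqrt{n\ln n})$ of $n/2$. We know of no sharper published estimate.

In this study we find the true order of the deviation, $\sqrt{n\ln\ln n}$, and its exact constant. The error left over is smaller than the standard deviation of the cost of a single assignment. The explanation is as follows. On a logarithmic scale, the relevant weight vectors for $k-1$ objectives fill a simplex of dimension $k-2$ and side $\ln n$. Distant weight vectors give almost disjoint assignments, and nearby ones give almost identical assignments. The remaining objective therefore behaves like the maximum of about $(\ln n)^{k-2}$ independent normal variables. The main difficulty is to show that the other efficient solutions, including the unsupported ones, add nothing to this maximum.

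Several ingredients come from earlier work. Aldous (2001) proves that near-optimal assignments are close to the optimum when the costs are exponential. We need a quantitative version that is uniform over weighted sums of costs, and we prove one as a lemma. Its proof conditions on an optimal basis, as in Dyer et al. (1986). The change of variables to dual potentials and a shortest path tree is used for uniform costs by Mordant (2026). Bounding potentials by short alternating paths follows Frieze and Sorkin (2007), and our rounding of convex combinations of matchings is a simple form of an idea in Grandoni et al. (2014).

The rest of the paper is organized as follows. In Section 2 we define the model and treat two objectives. In Section 3 we study the weighted single objective problem. In Section 4 we prove the result for $k$ objectives. Section 5 returns to the example of Özlen and Azizoğlu (2009), and Section 6 concludes.

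## 2. Bi-Objective Assignment Problem

The bi-objective problem is the case $k=2$ of the Multi-Objective Assignment Problem (MOAP), which is defined as:

$$\text{(MOAP)}\qquad \text{Min } f_1(\pi),\ \dots,\ \text{Min } f_k(\pi)\qquad\text{s.t. } \pi \text{ is a permutation of }\{1,\dots,n\}.$$

Let the $c^i_{ab}$, for $1\le i\le k$ and $1\le a,b\le n$, be independent and uniform on $[0,1]$. Throughout the paper, **either $M=\infty$, or $M$ is an integer with $n^3\le M\le n^\kappa$ for a constant $\kappa$.** Put $\hat c^i_{ab}=\lceil Mc^i_{ab}\rceil/M$ for finite $M$, and $\hat c^i_{ab}=c^i_{ab}$ for $M=\infty$. The objectives and their unrounded versions are
$$f_i(\pi)=\sum_a\hat c^i_{a\pi(a)},\qquad g_i(\pi)=\sum_a c^i_{a\pi(a)},\qquad\text{so that}\qquad 0\le f_i(\pi)-g_i(\pi)\le n^{-2}. \tag{1}$$
For finite $M$ this is the problem with costs uniform on $\{1,\dots,M\}$, divided by $M$.

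We identify a permutation with its set of $n$ entries $(a,\pi(a))$. The distance $\operatorname{dist}(\pi,\sigma)$ is the number of rows on which $\pi$ and $\sigma$ differ. A permutation is *$j$-objective efficient* if no permutation is at least as good in all of $f_1,\dots,f_j$ and better in one of them.

Let $f_i^{GLB}$ and $f_i^{GUB}$ be the minimum and maximum of $f_i$ over all permutations, and let $f_i^{kUB}$ be its maximum over the $k$-objective efficient ones. The feasibility range is $[f_i^{GLB},f_i^{GUB}]$ and the efficiency range is $[f_i^{GLB},f_i^{kUB}]$. The payoff table estimate of $f_i^{kUB}$ is $f_i^{PT}=\max_jf_i(\pi^j)$, where $\pi^j$ is an efficient minimizer of $f_j$.

We fix $k$ and let $n\to\infty$. The symbols $O_P$ and $o_P$ denote orders in probability. An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if its probability is $1-O(n^{-s})$ for every fixed $s$. A parameter is *moderate* if it is at least $(\ln n)^{-B}$ for a constant $B$. Our estimates are uniform in the weight vectors and, for fixed $B$, in the moderate parameters. Constants in $O(\cdot)$ are not random.

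Lemma 2.1 collects three standard facts.

**Lemma 2.1.**

(a) $\mathbb E\min_\pi g_i(\pi)\le3$.

(b) For fixed nonnegative weights $\lambda_j$, not all zero, $\sum_j\lambda_jf_j$ has a unique minimizer with probability at least $1-1/n$.

(c) Let each of $X_1,\dots,X_q$ be a sum, with fixed signs, of at most $m$ distinct variables $c^k_{ab}-\frac12$. Then for $s>0$,
$$\mathbb P\Big(\max_l X_l>\sqrt{m(\ln q+s)/6}\Big)\le e^{-s}.$$

**Proof.** Part (a) is the theorem of Walkup (1979).

Part (b) is clear for $M=\infty$. For finite $M$ we use the isolation argument of Mulmuley et al. (1987). Choose $j$ with $\lambda_j>0$. If there are two minimizers, then for some entry $e$ the best permutation containing $e$ ties with the best one avoiding $e$. Given all other coefficients, this happens for at most one of the $M$ values of $\hat c^j_e$. The total probability is at most $n^2/M$.

For (c), we have $\mathbb Ee^{t(c-1/2)}=\sinh(t/2)/(t/2)\le e^{t^2/24}$. Hence $\mathbb P(X_l>x)\le e^{-6x^2/m}$, and a union bound finishes the proof. ■

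Theorem 2.2 describes the quantities that can be found by single objective optimization, and settles the bi-objective case.

**Theorem 2.2.** For every $k\ge2$,
$$f_i^{GLB}=O_P(1),\qquad f_i^{GUB}=n-O_P(1),\qquad f_i^{PT}=n/2+O_P(\sqrt n).$$
For $k=2$ we have $f_i^{2UB}=f_i^{PT}$, and $(f_i^{2UB}-n/2)/\sqrt{n/12}$ converges in distribution to a standard normal variable.

**Proof.** The first two statements follow from Lemma 2.1(a), from (1) and from the symmetry $c\mapsto1-c$. By Lemma 2.1(b), w.h.p. $\pi^j$ is the lexicographically first minimizer of $f_j$, which depends on $c^j$ alone. For $i\ne j$, the value of $g_i$ at that permutation is a sum of $n$ independent uniform variables, so the central limit theorem applies. For $k=2$, an efficient solution maximizing one objective over the efficient set minimizes the other. ■

From now on $k\ge3$, and we write $d=k-1$.

## 3. Weighted Single Objective Assignment Problem

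The Weighted Single Objective Assignment Problem (WSOAP) for the first $d$ objectives is defined as:

$$\text{(WSOAP)}\qquad\text{Min } w_\lambda(\pi)=\sum_{j=1}^d\lambda_jg_j(\pi)\qquad\text{s.t. }\pi\text{ is a permutation.}$$

We take the weights from the set
$$\Lambda=\Big\{\lambda\in[0,\infty)^d:\ \prod_{j=1}^d\max(1,\lambda_j)=n\Big\}.$$
Every nonzero nonnegative vector has a positive multiple in $\Lambda$. Let $\pi_\lambda$ be the almost surely unique optimal solution, and let $\mathrm{OPT}_\lambda$ be its value.

In this section we fix $\lambda\in\Lambda$ and drop it from the notation. Our aim is to show that all near-optimal solutions are close to $\pi=\pi_\lambda$. The entries $w_{ab}=\sum_j\lambda_jc^j_{ab}$ are independent, with a common distribution function $F$ and density $\rho$. Lemma 3.1 bounds $\rho$ uniformly over $\Lambda$.

**Lemma 3.1.** For all $x$ we have $\rho(x)\le\max(1,x)^{d-1}/n$. For $0<x\le n^{1/d}$ we have $\rho(x)\ge\min(1,x/d)^{d-1}/n$. In particular, $F(x)\ge(x-d)/n$ for $d\le x\le n^{1/d}$.

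**Proof.** Assume that $\lambda_1$ is the largest weight, so that $\lambda_1\ge n^{1/d}$ and $\lambda_1\prod_{j\ge2}\max(1,\lambda_j)=n$. With $Z=\sum_{j\ge2}\lambda_jc^j$,
$$\rho(x)=\mathbb P(x-\lambda_1\le Z\le x)/\lambda_1.$$
The event $Z\le x$ forces $\lambda_jc^j\le x$ for all $j\geq 2$, and each of these events has probability at most $\max(1,x)/\max(1,\lambda_j)$. This gives the upper bound.

If $0<x\le\lambda_1$, the condition $Z\ge x-\lambda_1$ always holds. The event $Z\le x$ holds when $\lambda_jc^j\le x/d$ for all $j\ge2$, and each of these events has probability at least $\min(1,x/d)/\max(1,\lambda_j)$. This gives the lower bound. ■

We view entries as edges between rows and columns, and we put $L=(\ln n)^2$. Lemma 3.2 provides short alternating paths.

**Lemma 3.2.** Let $G$ contain each entry independently with probability at least $L/n$. W.o.p. the following holds for every permutation $\sigma$, row $a$ and column $b$. There is a path from $a$ to $b$ that moves from rows to columns along $G$, moves from columns to rows along $\sigma$, and uses at most $3\log_2n$ edges of $G$.

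**Proof.** W.o.p. every set of $m\ge1$ rows has at least $\min(2m,\lfloor n/2\rfloor+1)$ neighbours in $G$, and the same holds for columns. Indeed, there are at most $n^{3m}$ choices of the set and of a neighbourhood that is too small, and each occurs with probability at most $e^{-mL/2}$.

It follows that more than $n/2$ rows can be reached from $a$ with at most $\lceil\log_2n\rceil$ edges of $G$. Likewise, $b$ can be reached from more than $n/2$ columns with that many edges. These rows have more than $n/2$ neighbours, so one of them is adjacent to one of these columns. The resulting walk contains the required path. ■

We next choose a dual solution. Form a directed graph on the columns, in which the arc from $\pi(a)$ to $b$ has length $w_{ab}-w_{a\pi(a)}$. It has no negative cycle, since $\pi$ is optimal. Let $v_b$ be the distance from column 1 to column $b$, and let $T$ be the shortest path tree, directed away from its root 1. Put
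$$u_a=w_{a\pi(a)}-v_{\pi(a)},\qquad z_{ab}=u_a+v_b,\qquad r_{ab}=w_{ab}-z_{ab}.$$
We identify the arc from $\pi(a)$ to $b$ with the entry $(a,b)$. The reduced costs $r_{ab}$ are nonnegative and vanish on $\pi\cup T$. Also $w(\sigma)-\mathrm{OPT}=\sum_{e\in\sigma}r_e$ for every permutation $\sigma$. Lemma 3.3 gives the conditional law of the tree and of the other entries.

**Lemma 3.3.** Given $(\pi,u,v)$, the probability of a tree $T$ is proportional to
$$\prod_{e\in T}\rho(z_e)\prod_{e\notin\pi\cup T}\big(1-F(z_e)\big).$$
Given $(\pi,u,v,T)$, the entries $w_e$ with $e\notin\pi\cup T$ are independent, and each has law $F$ conditioned to exceed $z_e$.

**Proof.** Fix a permutation $\pi$ and a tree $T$ rooted at 1. The $2n-1$ entries of $\pi\cup T$ form a spanning tree of the complete bipartite graph. The equations $w_e=z_e$ on this tree, with $v_1=0$, define a linear bijection of determinant $\pm1$ between these entries and $(u,v)$.

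Almost surely no cycle of the bipartite graph has alternating sum zero. Hence, up to a null set, the construction above returns $\pi$ and $T$ exactly when $w_e>z_e$ for all the other entries. The joint density of $(\pi,T,u,v)$ and the other entries is therefore
$$\prod_{e\in\pi\cup T}\rho(z_e)\prod_{e\notin\pi\cup T}\rho(w_e)\,\mathbf 1\{w_e>z_e\}.$$
Both statements follow. ■

In the next two lemmas we relabel the rows so that $\pi$ is the identity. Let $0<\eta\le1/(2d)$ be moderate, and put $K(\eta)=4/\eta^2$. Let $U$ and $V$ be the $\lceil\eta n\rceil$-th largest of the $u_a$ and of the $v_a$, respectively. Call an index $a$ *$\eta$-tame* if $u_a\le U$ and $v_a\le V$. Fewer than $2\eta n$ indices are not tame.

Let $H(\eta)$ be the event $U+V\le K(\eta)$. If it fails, some square submatrix of order $\lceil\eta n\rceil$ has all its entries above $K(\eta)$. Lemma 3.1 gives $F(K(\eta))\ge3/(\eta^2n)$, so
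$$\mathbb P(H(\eta)\text{ fails})\le4^ne^{-3n}\le e^{-n}. \tag{2}$$
On $H(\eta)$ we have $z_{ab}\le K(\eta)$ for all tame $a,b$. Since $u_a+v_a=w_{aa}\ge0$, the values $v_a$ of the tame indices lie in $[-U,V]$, an interval of length at most $K(\eta)$. Both tameness and $H(\eta)$ are determined by $(\pi,u,v)$.

The *height* of a vertex of $T$ is the length of the longest directed path starting at it. Let $A_t$ be the set of non-root vertices of height at least $t$. Lemma 3.4 states that few vertices have large height.

**Lemma 3.4.** For moderate $\eta\le1/(2d)$ and $\ell=\lceil\eta^{-3d-2}\rceil$, we have $\mathbb E|A_\ell|=O(\eta n)$.

**Proof.** Write $K=K(\eta)$ and $H=H(\eta)$, and let $p(b)$ be the parent of $b$ in $T$. Put $\delta_t=|A_t|-|p(A_t)|$. Since $A_{t+1}\subseteq p(A_t)$,
$$\sum_t\delta_t\le\sum_t\big(|A_t|-|A_{t+1}|\big)\le n. \tag{3}$$
At most $2\delta_t$ members of $A_t$ share their parent with another member of $A_t$. We compare $T$ with trees obtained by changing one parent, in order to show that $\delta_t$ is large on average whenever $A_\ell$ is large.

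Condition on $(\pi,u,v)$ satisfying $H$, and fix $t\in\{0,\dots,\ell-1\}$. For each vertex of $p(A_t)$, select its child in $A_t$ with the smallest index. The selected vertices have distinct parents, and there are at least $|A_{t+1}|\ge|A_\ell|$ of them. Call a selected vertex $b$ *usable* if $b$ and $p(b)$ are tame and $z_{p(b)b}\ge2\eta$. Let $Y$ be $4\eta n$ plus the number of entries of $w$ below $2\eta$. The number $m$ of usable vertices is at least $|A_\ell|-Y$. By Lemma 3.1, the unconditional mean of $Y$ is at most $6\eta n$.

Cover $[-U,V]$ by $J=\lceil K/\eta\rceil$ disjoint intervals of length $\eta$. At least $m^2/(2J)-m/2$ unordered pairs of usable vertices have their $v$-values in the same interval. Discard the pairs in which one vertex is an ancestor of the other at distance at most $t$. There are at most $nt$ of these. The number $S_t$ of remaining pairs satisfies
$$S_t\ge\frac{(|A_\ell|-Y)_+^2}{2J}-n\ell. \tag{4}$$

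Order each remaining pair as $(b,b')$ so that $b'$ is not a descendant of $b$. Let $T'$ be obtained from $T$ by giving $b$ the new parent $p(b')$. Then $T'$ is again a tree rooted at 1. In $T'$, the vertex $b$ keeps all its descendants and $b'$ keeps all its descendants within distance $t$. So $b$ and $b'$ both lie in $A_t(T')$, and they share a parent there.

The removed entry $e=(p(b),b)$ has $z_e\le K$. The added entry $e'=(p(b'),b)$ has $\eta\le z_{e'}\le K$, because $z_{p(b')b'}\ge2\eta$ and $|v_b-v_{b'}|\le\eta$. Also $F(K)\le1/2$ for large $n$. By Lemmas 3.1 and 3.3, the conditional probabilities of the two trees satisfy
$$\mathbb P(T)\le\Gamma\,\mathbb P(T'),\qquad\text{where }\Gamma=2(dK/\eta)^{d-1}.$$

The tree $T$ and the pair can be recovered from $T'$, the vertex $b$ and its old parent, since selected vertices have distinct parents. Given $T'$, there are at most $2\delta_t(T')$ choices for $b$ and $n$ for its old parent. Summing over trees and pairs gives
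$$\mathbb E[S_t\mid\pi,u,v]\le2\Gamma n\,\mathbb E[\delta_t\mid\pi,u,v].$$
We sum over $t<\ell$, remove the conditioning, and use (3) and (4). This yields
$$\mathbb E\big[\mathbf 1_H(|A_\ell|-Y)_+^2\big]\le4J\Gamma n^2/\ell+2Jn\ell=O(\eta^2n^2),$$
because $J\Gamma=O(\eta^{-3d})$ and $J\ell$ is at most a power of $\ln n$. The lemma follows from the Cauchy–Schwarz inequality, the bound on $\mathbb EY$ and (2). ■

Let $D(\gamma)$ be the largest distance from $\pi$ of a permutation that has at most $\gamma n$ entries of reduced cost above $\gamma$. Put $\alpha=1/((3d+3)(2d-1))$. Lemma 3.5 bounds $D(\gamma)$ in expectation.

**Lemma 3.5.** For moderate $\gamma<1$, we have $\mathbb ED(\gamma)=O(\gamma^\alpha n)$.

**Proof.** Put $\eta=\gamma^\alpha$ and $\xi=\eta^{3d+3}$, so that $\gamma=\xi^{2d-1}$. We may assume $\eta\le1/(2d)$, as otherwise the bound is trivial. Take $\ell$ as in Lemma 3.4. Then $\ell\xi\le2\eta$.

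Let $X$ count the entries outside $\pi\cup T$ whose two indices are $\xi$-tame and whose reduced cost is at most $\gamma$. On $H(\xi)$, Lemmas 3.1 and 3.3 show that each candidate entry is counted with conditional probability at most
$$2\gamma\,(K(\xi)+1)^{d-1}/n=O(\xi/n).$$
With (2), this gives $\mathbb EX=O(\xi n)$.

Let $\sigma$ be a permutation as in the definition of $D(\gamma)$. Call $a$ a *break* if $\sigma(a)\ne a$ and $(a,\sigma(a))\notin T$. At most $4\xi n$ entries of $\sigma$ have an index that is not $\xi$-tame, so there are at most $4\xi n+\gamma n+X$ breaks. If $\sigma(a)\ne a$ and none of $a,\sigma(a),\dots,\sigma^{\ell-1}(a)$ is a break, then $a$ has height at least $\ell$. Therefore
$$D(\gamma)\le|A_\ell|+1+\ell\,(5\xi n+X).$$
Taking expectations and using Lemma 3.4 gives the result. ■

We will need this stability for many weight vectors at once. Lemma 3.6 strengthens it to hold with overwhelming probability. Put $\beta=\alpha/(2+\alpha)$; only the positivity of $\beta$ matters later.

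**Lemma 3.6.** Let $\lambda\in\Lambda$ and let $\varepsilon$ be moderate. W.o.p. $\mathrm{OPT}_\lambda\le(d+4)n$, and every $\sigma$ with $w_\lambda(\sigma)\le\mathrm{OPT}_\lambda+\varepsilon n$ satisfies $\operatorname{dist}(\sigma,\pi_\lambda)=O(\varepsilon^\beta n)$.

**Proof.** Put $W=(\ln n)^4$. Apply Lemma 3.2 to the entries with $w_{ab}\le2L$, taking the permutation to be $\pi$. Along the resulting path from row $a$ to column $b$, the alternating sum of the values $z_e$ equals $z_{ab}$. We have $z_e\le w_e\le2L$ on the edges of $G$, and $z_e\ge0$ on those of $\pi$. So w.o.p.
$$z_{ab}\le6L\log_2n\le W-1\qquad\text{for all }a,b. \tag{5}$$

Let $\bar w_{ab}=\min(w_{ab},W)$, and let $\overline{\mathrm{OPT}}$ be the optimal value for these costs. Write $\Delta(\sigma)=\bar w(\sigma)-\overline{\mathrm{OPT}}$. When (5) holds, $(u,v)$ remains an optimal dual solution for $\bar w$. In that case
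$$\overline{\mathrm{OPT}}=\mathrm{OPT}\qquad\text{and}\qquad\sum_{e\in\sigma}\min(r_e,1)\le\Delta(\sigma)\le w(\sigma)-\mathrm{OPT}. \tag{6}$$

We use the inequality of McDiarmid (1989): if a function of $n$ independent arguments changes by at most $C$ when one argument changes, then it exceeds its mean by $x$ with probability at most $\exp(-2x^2/(nC^2))$. The arguments here are the rows of $w$.

By Lemma 3.1, $\bar w_{ab}$ is stochastically dominated by $d+nc$, with $c$ uniform on $[0,1]$. Hence $\mathbb E\,\overline{\mathrm{OPT}}\le(d+3)n$ by Lemma 2.1(a). Changing a row changes $\overline{\mathrm{OPT}}$ by at most $W$, so the first statement follows.

For the second statement we may assume $\varepsilon<1$. Define $\gamma$ by $\gamma^{2+\alpha}=\varepsilon$, and let
$$\Psi=\max_{\sigma,\sigma'}\big[\gamma^2\operatorname{dist}(\sigma,\sigma')-\Delta(\sigma)-\Delta(\sigma')\big].$$
Then $0\le\Psi\le\gamma^2n$, and both members of a maximizing pair have $\Delta\le\gamma^2n$. When (5) holds, (6) shows that each of them has at most $\gamma n$ entries of reduced cost above $\gamma$. Thus $\Psi\le2\gamma^2D(\gamma)$ in that case, and Lemma 3.5 gives $\mathbb E\Psi=O(\varepsilon n)$.

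Changing a row changes $\Psi$ by at most $4W$. So w.o.p. $\Psi\le\mathbb E\Psi+n^{2/3}=O(\varepsilon n)$. Finally, if $w(\sigma)\le\mathrm{OPT}+\varepsilon n$, then (6) and the pair $(\sigma,\pi)$ give $\gamma^2\operatorname{dist}(\sigma,\pi)\le\Psi+\varepsilon n$. Since $\varepsilon/\gamma^2=\varepsilon^\beta$, the proof is complete. ■

## 4. *k*-Objective (Multi-Objective) Assignment Problem

By symmetry it is enough to study $f_k^{kUB}$. We first describe the efficient set of the first $d=k-1$ objectives, then present a procedure that gives a lower bound, and then prove the matching upper bound.

For each nondominated vector of $(f_1,\dots,f_d)$, choose the lexicographically first permutation attaining it. Let $R$ be the set of these permutations. It is independent of $c^k$. The first part of Lemma 4.1 is the reduction of Ehrgott and Tenfelde-Podehl (2003), which is also the basis of the method of Özlen and Azizoğlu (2009).

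**Lemma 4.1.** We have $f_k^{kUB}\le\max_{\pi\in R}f_k(\pi)$. Moreover, w.h.p. $\ln|R|=O(\ln n)$.

**Proof.** Let $\pi$ be $k$-objective efficient with $f_k(\pi)=f_k^{kUB}$. Suppose that some $\sigma$ dominates $\pi$ in the first $d$ objectives. We may take $\sigma$ to be $k$-objective efficient. Then $f_k(\sigma)\le f_k(\pi)$, so $\sigma$ dominates $\pi$ in all $k$ objectives, a contradiction. Hence $\pi$ agrees in the first $d$ objectives with some $\pi'\in R$, and its efficiency gives $f_k(\pi)\le f_k(\pi')$.

For finite $M$, each objective takes at most $nM$ values, so $|R|\le(nM)^d$. For $M=\infty$ we use the theorem of Moitra and O'Donnell (2012). It concerns any subset of $\{0,1\}^m$, with one fixed objective taking distinct values and $d-1$ linear objectives whose coefficients are independent, lie in $[-1,1]$ and have densities bounded by a constant. It bounds the expected number of efficient solutions by $O(m^{2(d-1)})$. Conditioning on $c^d$ and taking $m=n^2$ gives $\mathbb E|R|=O(n^{4(d-1)})$, and Markov's inequality applies. ■

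To handle unsupported solutions we round convex combinations. A *matching* is a set of entries in distinct rows and columns, and $g_j$ extends to matchings by summation. Write $g=(g_1,\dots,g_d)$.

**Lemma 4.2.** If $y$ is a convex combination of the vectors $g(\sigma)$, with $\sigma$ ranging over permutations, then there is a matching $N$ with $g(N)\le y$ and $|N|\ge n-O(\sqrt n)$.

**Proof.** By Carathéodory's theorem, $y$ is a combination of $d+1$ permutations. We merge them two at a time. It suffices to find, for matchings $N_1,N_2$ and $\theta\in[0,1]$, a matching $N$ with
$$g(N)\le\theta g(N_1)+(1-\theta)g(N_2),\qquad|N|\ge\theta|N_1|+(1-\theta)|N_2|-O(\sqrt n).$$

The symmetric difference of $N_1$ and $N_2$ consists of paths and cycles. Delete $O(\sqrt n)$ of its edges so that every component has at most $\sqrt n$ edges. For each component $C$ introduce a variable $x_C\in[0,1]$. Give weight $x_C$ to the $N_1$-edges of $C$, weight $1-x_C$ to its $N_2$-edges, and weight 1 to the edges of $N_1\cap N_2$.

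Require the $d$ weighted costs and the weighted number of edges to equal their values at $x\equiv\theta$. These $d+1$ equations define a nonempty polytope, and a vertex of it has at most $d+1$ fractional coordinates. Discard the corresponding components, and let $N$ consist of the remaining edges of weight 1. Costs are nonnegative and only $O(\sqrt n)$ edges have been removed, so $N$ is as required. ■

Lemma 4.3 states that every efficient solution is nearly optimal for some weight vector.

**Lemma 4.3.** W.h.p., for every $d$-objective efficient $\pi$ there is a $\lambda\in\Lambda$ with $(1-n^{-1/3})\,w_\lambda(\pi)\le\mathrm{OPT}_\lambda$.

**Proof.** A *box* is a set $\prod_{j\le d}[0,s_j]$ with each $s_j\in\{1,\frac12,\frac14,\dots\}$. An entry $e$ lies in a box if $(c^1_e,\dots,c^d_e)$ does. W.h.p. the following two properties hold.

(i) For every box of volume at least $L/n$, the entries in it form a graph with the property in Lemma 3.2.

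(ii) Every box of volume at most $1/(8n)$ contains fewer than $n/2$ entries.

For (i), there are only $O((\ln n)^d)$ such boxes. For (ii), each such box lies in one of the $O((\ln n)^d)$ boxes with volume in $(1/(16n),1/(8n)]$, and Chernoff's bound applies to these.

Let $\pi$ be $d$-objective efficient and let $y=g(\pi)$. For each $j$, fewer than $n/(2d)$ entries of $\pi$ have $c^j_e>2dy_j/n$. So more than $n/2$ entries of $\pi$ lie in a box with sides $s_j\le4dy_j/n$. By (ii), this box has volume above $1/(8n)$. In particular every $s_j>1/(8n)$, and hence $y_j>1/(32d)$.

Double sides shorter than 1, one at a time, until the volume is at least $L/n$. Each side grows by a factor of at most $16L$. Let $G$ be the graph of the entries in the enlarged box. Every entry of $G$ has $c^j_e\le64dLy_j/n$ for all $j$.

Put $\varepsilon=n^{-1/3}$ and $P=\operatorname{conv}\{g(\sigma)\}+[0,\infty)^d$. Suppose that $(1-\varepsilon)y\in P$. By Lemma 4.2 there is a matching $N$ with $g(N)\le(1-\varepsilon)y$ that misses $O(\sqrt n)$ rows.

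Extend $N$ arbitrarily to a permutation. Take the path given by (i) from an uncovered row to an uncovered column, and stop it at the first uncovered column that it meets. This is an augmenting path for $N$, and it adds at most $3\log_2n$ entries, all from $G$. Repeating this $O(\sqrt n)$ times gives a permutation $\sigma$ with
$$g_j(\sigma)\le(1-\varepsilon)y_j+O\big(n^{-1/2}(\ln n)^3\big)\,y_j\le(1-\varepsilon/2)\,y_j\qquad\text{for all }j\le d.$$
Since $y_j>1/(32d)$, (1) gives $f_j(\sigma)<f_j(\pi)$ for all $j\le d$. This contradicts the efficiency of $\pi$.

Therefore $(1-\varepsilon)y\notin P$. A hyperplane separating this point from $P$ has a nonnegative normal, and we scale that normal into $\Lambda$. ■

Lemma 4.4 shows that the efficient set is covered by a polylogarithmic number of small balls.

**Lemma 4.4.** For moderate $t\le1/2$ there is a non-random set $\Lambda_t\subset\Lambda$ of size $O((\ln n/t)^{d-1})$ such that w.h.p. every $d$-objective efficient solution is within distance $O(t^\beta n)$ of $\pi_\mu$ for some $\mu\in\Lambda_t$.

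**Proof.** Let $\phi(x)=x$ for $x\le1$ and $\phi(x)=1+\ln x$ for $x\ge1$. For $\lambda\in\Lambda$,
$$\sum_j(\phi(\lambda_j)-1)_+=\ln n. \tag{7}$$
Classify $\lambda$ by the index of its first largest coordinate, and by the grid cube of side $t/(2d)$ containing the $\phi$-values of the other $d-1$ coordinates. These values lie in $[0,1+\ln n]$, so there are $O((\ln n/t)^{d-1})$ classes. Let $\Lambda_t$ contain one vector from each nonempty class.

Let $\lambda$ and $\mu$ be in the same class. The largest coordinate is at least 1, so (7) determines it from the others. Hence $|\phi(\lambda_j)-\phi(\mu_j)|\le t/2$ for every $j$, and
$$|\lambda_j-\mu_j|\le(e^{t/2}-1)\max(1,\mu_j)\le t\max(1,\mu_j).$$
Since $g_j\le n$, it follows that $|w_\lambda(\sigma)-w_\mu(\sigma)|\le t\,(w_\mu(\sigma)+dn)$ for every $\sigma$.

Given a $d$-objective efficient $\pi$, take $\lambda$ from Lemma 4.3, and take $\mu\in\Lambda_t$ in its class. Then
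$$(1-t)\,w_\mu(\pi)-tdn\le w_\lambda(\pi)\le\frac{w_\lambda(\pi_\mu)}{1-n^{-1/3}}\le\frac{(1+t)\,\mathrm{OPT}_\mu+tdn}{1-n^{-1/3}}.$$
The size of $\Lambda_t$ is polylogarithmic, so w.h.p. Lemma 3.6 holds for all its members at once. Its first statement gives $w_\mu(\pi)\le\mathrm{OPT}_\mu+Ctn$ for a constant $C$. Its second statement, with $\varepsilon=Ct$, gives the required distance. ■

We now describe, step by step, a procedure that finds an efficient solution with a large value of $f_k$.

**Procedure 4.1. Approximating the Upper End of the Efficiency Range of $f_k$**

**Step 0.** Let $h=\lceil\ln\ln n\rceil^2$. Let $\Lambda^*$ consist of the vectors $\lambda$ in which each of $\lambda_1,\dots,\lambda_{d-1}$ belongs to $\{1,h^{d+2},h^{2(d+2)},\dots\}$ and is at most $n^{1/d}$, and $\lambda_d=n/(\lambda_1\cdots\lambda_{d-1})$.

**Step 1.** For each $\lambda\in\Lambda^*$, find a permutation $\sigma_\lambda$ minimizing $\sum_{j\le d}\lambda_jf_j$. Break ties without using $c^k$.

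**Step 2.** Return a permutation $\sigma_\lambda$ with the largest $f_k$ value. STOP.

All coordinates of these vectors are at least 1, so $\Lambda^*\subset\Lambda$. For large $n$, the number $q=|\Lambda^*|$ of assignment problems solved satisfies
$$q=\Big(\Big\lfloor\frac{\ln n}{d(d+2)\ln h}\Big\rfloor+1\Big)^{d-1}\le(\ln n)^{k-2},\qquad\sqrt{\ln q}=\sqrt{(k-2)\ln\ln n}+o(1). \tag{8}$$
Lemma 4.5 bounds the value that the procedure reaches.

**Lemma 4.5.** W.h.p. Procedure 4.1 returns a $k$-objective efficient solution. For every fixed $\delta>0$, w.h.p. its $f_k$ value is at least
$$n/2+\sqrt{(k-2)\,n\ln\ln n/6}-\delta\sqrt n.$$

**Proof.** By Lemma 2.1(b) and (8), w.h.p. every $\sigma_\lambda$ is the unique minimizer of its problem. A permutation dominating $\sigma_\lambda$ would be a second minimizer, so all the $\sigma_\lambda$ are efficient.

For $\lambda\in\Lambda^*$, let $Q_\lambda$ be the set of entries $e$ with $h^{-d}\le\lambda_jc^j_e\le h$ for all $j\le d$. Two members of $\Lambda^*$ differ in some coordinate by a factor of at least $h^{d+2}$. Hence the sets $Q_\lambda$ are pairwise disjoint.

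We claim that $\sigma_\lambda$ lies almost entirely in $Q_\lambda$. By (1) and Lemma 3.6, w.o.p.
$$w_\lambda(\sigma_\lambda)\le\mathrm{OPT}_\lambda+n^{-2}\sum_j\lambda_j\le(d+5)n.$$
So at most $(d+5)n/h$ entries of $\sigma_\lambda$ have weighted cost above $h$. Any other entry outside $Q_\lambda$ has $\lambda_jc^j_e\le h$ for all $j$, and $\lambda_jc^j_e<h^{-d}$ for some $j$. A given entry has this property with probability at most $d\,h^{d-1}h^{-d}/n=d/(hn)$. By Chernoff's bound, w.o.p. at most $2dn/h$ entries of the whole matrix have it.

Thus w.h.p. every $\sigma_\lambda$ has at least $n'=\lceil n-(3d+5)n/h\rceil$ entries in $Q_\lambda$. Condition on $c^1,\dots,c^d$ with this property. Choose exactly $n'$ such entries from each $\sigma_\lambda$, and let $S_\lambda$ be the sum of $c^k_e-\frac12$ over them. The $S_\lambda$ are independent, because the sets $Q_\lambda$ are disjoint.

Put $x=\sqrt{2\ln q}-\delta$, and let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem gives
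$$\mathbb P\big(S_\lambda\ge x\sqrt{n'/12}\big)\ge1-\Phi(x)-O(n^{-1/2}).$$
Here $q(1-\Phi(x))\to\infty$ and $qn^{-1/2}\to0$. Since also $x/h\to0$, w.h.p.
$$\max_\lambda S_\lambda\ge x\sqrt{n'/12}=\sqrt{n\ln q/6}-\delta\sqrt{n/12}-o(\sqrt n).$$

Each $\sigma_\lambda$ has $O(n/h)$ further entries. Apply Lemma 2.1(c), with negative signs and $s=\ln q$, to the sums of $c^k_e-\frac12$ over those entries. W.h.p. all these sums are at least $-O(\sqrt{n\ln q/h})=-o(\sqrt n)$. The result now follows from (1) and (8). ■

Theorem 4.6 is the main result of the paper.

**Theorem 4.6.** Let $k\ge3$ be fixed, and let $M=\infty$ or $n^3\le M\le n^\kappa$. For every objective $i$,
$$f_i^{kUB}=\frac n2+\sqrt{\frac{(k-2)\,n\ln\ln n}{6}}+o_P(\sqrt n).$$
Procedure 4.1 solves at most $(\ln n)^{k-2}$ single objective assignment problems for large $n$. It returns a solution that is efficient w.h.p. and has $f_k$ value $f_k^{kUB}-o_P(\sqrt n)$.

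**Proof.** In view of Lemma 4.5, it remains to prove the upper bound for $i=k$. Apply Lemma 4.4 with
$$t_0=(\ln\ln n)^{-2/\beta}\qquad\text{and}\qquad t_1=(\ln n)^{-2/\beta}.$$
Condition on $c^1,\dots,c^d$ for which both conclusions, and the bound on $|R|$ in Lemma 4.1, hold. For each $\pi\in R$ choose $\pi'\in\{\pi_\mu:\mu\in\Lambda_{t_0}\}$ and $\pi''\in\{\pi_\mu:\mu\in\Lambda_{t_1}\}$ with
$$\operatorname{dist}(\pi,\pi')=O\big(n/(\ln\ln n)^2\big),\qquad\operatorname{dist}(\pi,\pi'')=O\big(n/(\ln n)^2\big).$$
These choices do not involve $c^k$. We write
$$g_k(\pi)-\frac n2=\Big[g_k(\pi')-\frac n2\Big]+\big[g_k(\pi'')-g_k(\pi')\big]+\big[g_k(\pi)-g_k(\pi'')\big],$$
and apply Lemma 2.1(c) to each bracket with $s=\ln\ln\ln n$. The three bounds below then hold w.h.p., simultaneously for all $\pi\in R$.

The first bracket has $n$ terms and at most $|\Lambda_{t_0}|$ possible forms, where $\ln|\Lambda_{t_0}|\le(k-2)\ln\ln n+O(\ln\ln\ln n)$. It is therefore at most $\sqrt{(k-2)\,n\ln\ln n/6}+o(\sqrt n)$.

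The second bracket has $O(n/(\ln\ln n)^2)$ terms and at most $|\Lambda_{t_0}||\Lambda_{t_1}|=e^{O(\ln\ln n)}$ possible forms. It is therefore at most $O(\sqrt{n/\ln\ln n})$.

The third bracket has $O(n/(\ln n)^2)$ terms and at most $|R|=e^{O(\ln n)}$ possible forms. It is therefore at most $O(\sqrt{n/\ln n})$.

Adding these bounds and using (1) and Lemma 4.1 completes the proof. ■

For $k=2$ the nadir value fluctuates on the scale $\sqrt n$, by Theorem 2.2. For $k\ge3$ its fluctuations are of smaller order. Corollary 4.7 records three further consequences.

**Corollary 4.7.** Under the assumptions of Theorem 4.6, the following hold.

(a) $f_i^{kUB}-f_i^{PT}=\sqrt{(k-2)\,n\ln\ln n/6}+O_P(\sqrt n)$. In particular, w.h.p. the payoff table underestimates all $k$ nadir values.

(b) $(f_i^{kUB}-f_i^{GLB})/(f_i^{GUB}-f_i^{GLB})\to1/2$ in probability.

(c) Fix $0<\delta<k-2$. If a list of at most $(\ln n)^{k-2-\delta}$ permutations is chosen using only $c^1,\dots,c^{k-1}$, then w.h.p. every $f_k$ value on the list falls short of $f_k^{kUB}$ by at least a positive constant times $\sqrt{n\ln\ln n}$.

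**Proof.** Parts (a) and (b) follow from Theorems 2.2 and 4.6. For (c), condition on the first $k-1$ matrices and apply Lemma 2.1(c) with $s=\ln\ln\ln n$. W.h.p. every $f_k$ value on the list is at most $n/2+\sqrt{(k-2-\delta+o(1))\,n\ln\ln n/6}$. ■

Part (c) shows that the exponent $k-2$ in Procedure 4.1 is best possible among methods that generate their candidates from the other objectives alone.

## 5. An Example Problem

In this section we compare these results with the tri-objective instance of Özlen and Azizoğlu (2009), which has $n=5$ and costs between 1 and 100. It is far too small for our asymptotics, and its cost range is below $n^3$, so it serves only as an illustration.

The individual optima in their list of efficient solutions have objective vectors $(86,214,324)$, $(209,128,367)$ and $(291,348,129)$. Table 5.1 gives the resulting bounds in the original units.

**Table 5.1** Ranges of the example problem

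| $i$ | $f_i^{GLB}$ | $f_i^{PT}$ | $f_i^{3UB}$ | $f_i^{GUB}$ | Efficiency range / feasibility range |
|---|---|---|---|---|---|
| 1 | 86 | 291 | 291 | 358 | 0.75 |
| 2 | 128 | 348 | 348 | 411 | 0.78 |
| 3 | 129 | 367 | 367 | 451 | 0.74 |

The payoff table is exact for all three objectives of this instance. By Corollary 4.7(a), in our model the probability that it is exact for even one objective tends to zero.

The authors solve 56 integer programs, against $273\times284=77532$ for a search over two feasibility ranges in unit steps. The same search over the efficiency ranges would take $206\times221=45526$ steps. Narrower ranges thus account for a factor of about 1.7, and the rest of the saving comes from jumping between efficient solutions. By Corollary 4.7(b), the factor due to the ranges tends to $2^{k-1}$ in our model. The gap between the two kinds of range does grow with $n$, but the saving it brings stays bounded.

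## 6. Conclusions

In this study we determine the efficiency ranges of the assignment problem with a fixed number $k\ge3$ of independent uniform objectives, up to an error of $o(\sqrt n)$ in probability. The result covers continuous costs, and integer costs whose range is polynomial in $n$ and at least $n^3$. It identifies the leading term of the error of the payoff table, and shows that polylogarithmically many weighted problems locate each nadir value to the same precision.

We do not obtain a useful estimate of the error term for instances of practical size, nor the limiting distribution of the nadir value for $k\ge3$. Future work may address these questions, as well as small integer cost ranges, where ties become important. Another direction is to find the corresponding laws for the shortest path, spanning tree and traveling salesman problems.
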